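# Gaussian Forecast Horizons of Nonlinear Autoregressive Models with Constant Conditional Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the horizons at which a nonlinear vector autoregression of order one, with additive Gaussian errors of constant invertible variance, can have Gaussian predictive distributions. Gouriéroux and Lee (2025) state that, outside the linear VAR, this happens only at horizon 1. For our class of models, we prove the statement when no nonzero linear combination of the series has a constant conditional mean, and show that it can fail otherwise. For stationary models of unrestricted dimension, we find all possible sets of Gaussian horizons. They are $\{1\}$ and the cofinite sets that contain 1, and that contain $h_1+h_2-h_3$ whenever they contain $h_1\ge h_2\ge h_3$. Shifted by one, the latter are the Arf numerical semigroups. Each set is attained with a real analytic conditional mean. For instance, forecasts can be non-Gaussian at horizons 2 and 4 and Gaussian at all others. In a stationary model of dimension $n\ge2$, at most $n-1$ Gaussian horizons precede a non-Gaussian one.

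**Keywords:** Nonlinear Autoregressive Model, Conditionally Gaussian Model, Predictive Distribution, Time Unit, Markov Kernel, Arf Semigroup.

**JEL Codes:** C22, C32, C53.

## 1 Introduction

A linear Gaussian Vector Autoregressive (VAR) model has Gaussian predictive distributions at all horizons, so its form survives a change of time unit. A conditionally Gaussian model, as used for nonlinear impulse response analysis [see Koop, Pesaran and Potter (1996)], is Gaussian at horizon 1 by construction. Gouriéroux and Lee (2025, Section 2.4, Example 1) state that it is Gaussian at no other horizon unless it is linear, and point to the cross effects of successive innovations. This paper finds exactly how far that statement holds when the conditional variance is constant.

We first prove the statement for models in which every nonzero linear combination of the series has a nonconstant conditional mean. Without this condition it is false. We describe all models that are Gaussian at every horizon. Smooth nonlinear ones exist if and only if there are at least three series.

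The main result concerns the intermediate cases. Gaussianity can be lost and recovered many times as the horizon grows, but it obeys an arithmetic rule: if $h_1\ge h_2\ge h_3$ are Gaussian horizons, so is $h_1+h_2-h_3$. In a stationary model, a single Gaussian horizon beyond the first also forces all large horizons to be Gaussian. We show by construction that there is no other restriction when the dimension is free. The construction has to remove a nonlinearity exactly after it has passed through several layers of noise.

The closest earlier results are of two kinds. Drost and Nijman (1993) show that GARCH models with independent innovations are not closed under temporal aggregation. Basu and Khatri (1969), Ghosh (1969) and Nabeya and Kariya (1986) give conditions under which a transformation that preserves normality over a family of distributions is linear [see also De Palma et al. (2015) for Gaussian channels]. Our Lemma 1 is a result of this second kind, and we claim no novelty for it. These works do not describe which powers of a nonlinear transition are Gaussian, and we know of no earlier result that does. The arithmetic rule itself comes from Arf's (1948) work on singularities of algebraic curves.

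Section 2 reduces the problem to the powers of one Markov kernel. Section 3 treats models that are Gaussian at every horizon. Section 4 characterizes the possible sets of Gaussian horizons. Section 5 discusses conditional heteroscedasticity, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Nonlinear Framework and Gaussian Horizons

### 2.1 The Model

We consider the $n$-dimensional model
$$
y_t=m(y_{t-1})+D\varepsilon_t, \tag{2.1}
$$
where $m$ is Borel measurable, $D$ is invertible, and the $\varepsilon_t$ are independent $N(0,Id)$ vectors, independent of the past. The model is *stationary* if it has an invariant probability distribution. Gaussian distributions may be degenerate, and "almost every" (a.e.) refers to Lebesgue measure.

**Definition 1.** *A horizon $h\ge1$ is Gaussian if the distribution of $y_{t+h}$ given $y_t=y$ is Gaussian for a.e. $y$. The set of Gaussian horizons is denoted by $\mathcal H$.*

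The definition allows the predictive mean and variance to depend on $y$ in any way. We always have $1\in\mathcal H$. If $m$ is continuous, "a.e. $y$" can be replaced by "every $y$", since weak limits of Gaussian distributions are Gaussian.

### 2.2 Linear Kernels

For Markov kernels $K$ and $K'$, the product $KK'$ is a step of $K$ followed by a step of $K'$. Kernels act on functions by $Kf(x)=\int f(z)K(x,dz)$. We write $G(x,\cdot)=N(x,Id)$. A kernel is *linear* if
$$
K(x,\cdot)=N(Ax+c,\Omega)\quad\text{for a.e. }x,
$$
with constant $A$, $c$ and $\Omega$. We call $A$ its matrix.

**Lemma 1.** *If $GK(x,\cdot)$ is Gaussian for a.e. $x$, then $K$ is linear.*

**Proof:** See Appendix A.1.

### 2.3 A Reduced Representation

Split $y_t=(a_t,b_t)\in\mathbb R^d\times\mathbb R^{n-d}$, with $0\le d\le n$, and consider the special case
$$
a_t=\kappa(a_{t-1},b_{t-1})+\varepsilon_t^a,\qquad b_t=\varepsilon^b_t. \tag{2.2}
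$$
We call $\kappa$ *nondegenerate* if, for Borel sets $B\subset\mathbb R^d$, the set $\kappa^{-1}(B)$ is null exactly when $B$ is null. Let $K(a,\cdot)$ be the distribution of $\kappa(a,b)$ for $b\sim N(0,Id)$, and put $R=KG$. Thus $R$ is the transition of $(a_t)$ when $(b_t)$ is not observed.

**Proposition 1.**

1. *If $\mathcal H\ne\{1\}$, then model (2.1) takes the form (2.2), with $\kappa$ nondegenerate, after an invertible affine change of variables and a modification of $m$ on a null set.*
2. *In any model (2.2) with $\kappa$ nondegenerate, and for any $k\ge0$, the horizon $k+1$ is Gaussian if and only if $R^k$ is linear.*

**Proof:** See Appendix A.2.

In particular, the predictive variance at a Gaussian horizon does not depend on the state. Hence $\mathcal H$ is also the set of time units at which the sampled process is again of type (2.1).

**Corollary 1.** *Suppose that in model (2.1) there is no $\lambda\neq0$ for which $\lambda'm$ is a.e. constant. Then either $\mathcal H=\{1\}$, or $m$ is a.e. equal to an affine function.*

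**Proof:** If $\mathcal H\neq\{1\}$, the assumption gives $d=n$ in (2.2), so $R$ is the transition of $(y_t)$ itself. If $k+1\in\mathcal H$ with $k\ge1$, then $R^k$ is linear, and hence $k\in\mathcal H$. By descent, $2\in\mathcal H$. So $R$ is linear and $m$ is affine. ∎

## 3 Models that are Gaussian at Every Horizon

**Proposition 2.** *For model (2.1), the following are equivalent:*

1. *Horizon 2 is Gaussian.*
2. *Every horizon is Gaussian.*
3. *Up to an invertible affine change of variables and a null set, the model is (2.2) with $\kappa(a,b)=Aa+c+T(a,b)$, where $T(a,\cdot)$ carries $N(0,Id)$ to the same distribution $N(0,\Omega)$ for a.e. $a$.*

*Such a model with a continuously differentiable, non-affine $m$ exists if and only if $n\ge3$.*

**Proof:** See Appendix A.3.

**Example 1: A State Dependent Rotation**

Let $n=3$, $|\rho|<1$, $b_{1,t}=\varepsilon_{2,t}$, $b_{2,t}=\varepsilon_{3,t}$, and
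$$
a_t=\rho a_{t-1}+b_{1,t-1}\cos a_{t-1}+b_{2,t-1}\sin a_{t-1}+\varepsilon_{1,t}.
$$
Condition 3 holds with $\Omega=1$, so every horizon is Gaussian. Now add a shock $\delta$ to $\varepsilon_{2,t}$, and write $\mu=\mathbb E(a_t|y_{t-1})$. The expected response of $a_{t+h}$, for $h\ge1$, is
$$
\delta\,\rho^{h-1}e^{-1/2}\cos\mu .
$$
Thus Gaussian forecasts at all horizons are compatible with an impulse response whose sign depends on the history.

## 4 The Set of Gaussian Horizons

### 4.1 The Characterization

**Definition 2.** *A set $S$ of integers has the Arf property if $k_1+k_2-k_3\in S$ for all $k_1\ge k_2\ge k_3$ in $S$. An Arf numerical semigroup is a set $S\subset\{0,1,2,\dots\}$ that has this property, contains 0, and omits only finitely many positive integers.*

Taking $k_3=0$ shows that an Arf numerical semigroup is closed under addition [see Rosales et al. (2004) for the general theory]. The Arf property is invariant under translation. Our main result is the following.

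**Proposition 3.** *A set $\mathcal H$ of positive integers is the set of Gaussian horizons of a stationary model (2.1), in some dimension, if and only if $\mathcal H=\{1\}$ or $\mathcal H-1$ is an Arf numerical semigroup. Each such set is attained with a real analytic $m$.*

Necessity is established in Section 4.2 and sufficiency in Section 4.3.

### 4.2 The Restrictions

**Proposition 4.** *In any model (2.1), stationary or not, $\mathcal H$ has the Arf property.*

**Proof:** See Appendix A.4.

For instance, if two consecutive horizons are Gaussian, so are all later ones. If 4 and 6 are Gaussian, then so is $7=4+4-1$, and hence every $h\ge6$.

**Proposition 5.** *Suppose that model (2.1) is stationary and $\mathcal H\ne\{1\}$. Then all sufficiently large horizons are Gaussian. Moreover, at most $n-1$ Gaussian horizons precede a non-Gaussian one.*

**Proof:** See Appendix A.5.

Thus, in a stationary model with $n\ge2$, if $n$ distinct horizons are Gaussian, so is every horizon beyond the largest of them. In dimension two we can give the complete list.

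**Corollary 2.** *The sets of Gaussian horizons of stationary bivariate models (2.1) are exactly $\{1\}$ and the sets $\{1\}\cup\{H,H+1,\dots\}$, $H\ge2$. Each is attained with a real analytic $m$.*

**Proof:** See Appendix A.8.

### 4.3 Models with Prescribed Gaussian Horizons

An integer $k\ge0$ is a *period* of a word $\omega_0\omega_1\dots\omega_F$ if $\omega_j=\omega_{j+k}$ whenever both letters exist. In particular, 0 and all $k>F$ are periods.

**Proposition 6.** *Let $F\geq1$ and $\omega_0,\dots,\omega_F\in\{0,1\}$. There is a stationary model (2.1) of dimension $(F+1)(F+2)$, with $m$ real analytic, in which the horizon $k+1$ is Gaussian if and only if $k$ is a period of $\omega_0\dots\omega_F$.*

**Proof:** See Appendix A.6.

The idea is easiest to see without noise. Send a Gaussian vector along a delay line with cells $0,\dots,F$. Store it unchanged in the cells with $\omega_j=0$. In the other cells, store its image under a nonlinear bijection that preserves $N(0,Id)$, such as those of Gouriéroux and Lee (2025, Proposition 3). The transfer between two cells is then linear exactly when their letters agree.

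Model (2.1) adds noise to every coordinate at every date, and this destroys the cancellation between the bijection and its inverse. The proof replaces them by operators $1+\eta W$ and $1-\eta W$ with $W^2=0$, chosen so that they become Markov kernels when combined with the noise. The price is one auxiliary coordinate discarded at each step.

**Example 2: Alternating Horizons**

The word $0101\dots01$ of length $2r$ gives a model of dimension $2r(2r+1)$ whose non-Gaussian horizons are exactly $2,4,\dots,2r$. By Proposition 5, any stationary model with this pattern has dimension at least $r+1$.

To obtain every Arf numerical semigroup, we use one word for each missing integer.

**Lemma 2.** *Let $S$ be an Arf numerical semigroup and let $F\notin S$ be a positive integer. There is a binary word $\omega_0\dots\omega_F$, with $\omega_0\ne\omega_F$, for which every element of $S$ is a period.*

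**Proof:** See Appendix A.7.

**Proof of Proposition 3:** Necessity follows from Propositions 4 and 5.

For $\mathcal H=\{1\}$, take $y_t=\sin y_{t-1}+\varepsilon_t$. This model is stationary by Doeblin's condition, and Corollary 1 applies. The set of all positive integers is attained by white noise.

Now let $S=\mathcal H-1$ be any other Arf numerical semigroup. For each of the finitely many positive integers $F\notin S$, apply Proposition 6 to the word of Lemma 2. The resulting model is Gaussian at all horizons in $1+S$, but not at $F+1$. Run these models independently, side by side. The joint model is stationary and real analytic. Its set of Gaussian horizons is the intersection of theirs, which is $1+S$. ∎

## 5 The Role of the Constant Conditional Variance

Gouriéroux and Lee (2025) also allow $D$ to depend on $y_{t-1}$. All our examples belong to that larger class. Corollary 1, however, does not extend to it, at least when thresholds are allowed.

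**Example 3: A Bivariate Threshold Model**

Let $0<\rho<1$, let $\Phi$ be the standard normal c.d.f., and let $U_t$ be the fractional part of $\Phi(y_{1,t})+\Phi(y_{2,t})$. If $U_{t-1}<1/2$, set
$$
y_{1,t}=\rho\,\Phi^{-1}(2U_{t-1})+\sqrt{1-\rho^2}\,\varepsilon_{1,t},\qquad y_{2,t}=\varepsilon_{2,t}.
$$
Otherwise, exchange the roles of the two series and replace $2U_{t-1}$ by $2U_{t-1}-1$. By convention, $\Phi^{-1}(0)=0$.

Given $y_{t-1}$, one component of $y_t$ is standard normal and independent of the other, so $U_t$ is uniform. Conditional on either regime, $y_{t+1}$ is then $N(0,Id)$. The predictive distribution is therefore $N(0,Id)$ at every horizon $h\ge2$. Yet the model is nonlinear, and every nonzero linear combination of the series has a nonconstant conditional mean.

## 6 Concluding Remarks

For stationary autoregressions with additive Gaussian errors of constant variance, we have found all possible sets of Gaussian horizons. Every exception to the statement of Gouriéroux and Lee (2025) in this class contains a linear combination of the series that is pure white noise.

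Three questions remain open. Without stationarity, we prove the Arf property, but not that a set $\mathcal H\neq\{1\}$ is cofinite. We do not know the smallest dimension that realizes a general set; for Example 2 it lies between $r+1$ and $2r(2r+1)$. Finally, we do not know whether conditional heteroscedasticity produces any additional set of Gaussian horizons.

## Appendix A: Proofs

We use the following fact repeatedly and call it *cancellation*. If $X$ and $Z$ are independent, and both $Z$ and $X+Z$ are Gaussian, then $X$ is Gaussian, with mean and variance obtained by subtraction. It follows by dividing characteristic functions. The standard normal density, in any dimension, is denoted by $\varphi$.

### A.1 Proof of Lemma 1

The proof uses entire functions, in the manner of Cramér (1936). The distribution $GK(x,\cdot)$ is continuous in $x\in\mathbb R^d$ for the total variation distance, so it is Gaussian for every $x$.

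Fix a real vector $u$. Let $\alpha(x)$ and $\gamma(x)$ be the mean and variance of $u'Y$ for $Y\sim GK(x,\cdot)$. Each of the first two moments of $u'Y$ equals $e^{-x'x/2}$ times a Laplace transform that converges absolutely for all real $x$. Hence $\alpha$ and $\gamma$ extend to entire functions on $\mathbb C^d$.

Write $\hat K(z,\cdot)$ for the characteristic function of $K(z,\cdot)$. For real $t$ and real $x$,
$$
\exp\left[\mathrm it\alpha(x)-t^2\gamma(x)/2\right]=\int\hat K(z,tu)\,\varphi(z-x)\,dz .
$$
Both sides are entire in $x$, so the identity holds on $\mathbb C^d$. The right side has modulus at most $\exp(|\operatorname{Im}x|^2/2)$. Therefore
$$
t^2\operatorname{Re}\gamma(x)+2t\operatorname{Im}\alpha(x)+|\operatorname{Im}x|^2\ge0\quad\text{for all real }t .
$$
It follows that $\operatorname{Re}\gamma\ge0$, so $\gamma$ is constant by Liouville's theorem. It also follows that
$$
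(\operatorname{Im}\alpha(x))^2\le\gamma\,|\operatorname{Im}x|^2. \tag{A.1}
$$
The harmonic function $\operatorname{Im}\alpha$ thus has at most linear growth, and $\alpha$ is affine.

Since $u$ is arbitrary, $GK(x,\cdot)=N(Ax+c,\Gamma)$, and (A.1) shows that $\Gamma-AA'$ is positive semidefinite. The kernel $K_0(z,\cdot)=N(Az+c,\Gamma-AA')$ satisfies $GK_0=GK$. Convolution with $\varphi$ is injective on $L^\infty$. Hence $\hat K(z,u)=\hat K_0(z,u)$ for a.e. $z$ and all rational $u$, and $K$ is linear. ∎

### A.2 Proof of Proposition 1

Replacing $y$ by $D^{-1}y$, we may assume $D=Id$. Let $h\ge2$ be Gaussian, and fix $y_0$ such that $y_h=m(y_{h-1})+\varepsilon_h$ is Gaussian. By cancellation, $m(y_{h-1})$ is Gaussian, with support an affine subspace of some dimension $d$. After a translation and a rotation, this subspace is $\mathbb R^d\times\{0\}$. Since $y_{h-1}$ has a positive density, $m=(\kappa,0)$ a.e. and $\kappa$ is nondegenerate. This proves part 1.

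In model (2.2), for $t\ge1$, the vector $b_t$ is $N(0,Id)$ and is independent of $a_t$ and of the past. So the distribution of $y_{k+1}$ given $y_0=y$ is
$$
GR^k(\kappa(y),\cdot)\otimes N(0,Id). \tag{A.2}
$$
By nondegeneracy, $k+1\in\mathcal H$ if and only if $GR^k(x,\cdot)$ is Gaussian for a.e. $x$. This holds if $R^k$ is linear, and Lemma 1 gives the converse. ∎

### A.3 Proof of Proposition 2

If $2\in\mathcal H$, then $R=KG$ is linear by Proposition 1. By cancellation $K$ is linear, which is condition 3. Conversely, if $K$ is linear, (A.2) is Gaussian for all $k$. This proves the equivalence.

Example 1, completed by independent white noises, covers every $n\ge3$. Let $n\le2$ and let $m$ be continuously differentiable. By continuity, the a.e. identities above hold everywhere. If $d=0$ or $d=n$, condition 3 says that $m$ is affine. The same is true if $\Omega=0$.

There remains the case $n=2$, $d=1$, $\Omega>0$. Suppose that $T(a,\cdot)$ has a zero derivative at $b_0$. It then maps $(b_0-r,b_0+r)$, whose probability is of order $r$, into an interval of length $o(r)$. This contradicts the boundedness of the density of $N(0,\Omega)$. So $T(a,\cdot)$ is strictly monotone, and matching quantiles gives $T(a,b)=\pm\sqrt\Omega\,b$. By continuity the sign does not depend on $a$, so $m$ is affine. ∎

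### A.4 Proof of Proposition 4

We may assume $\mathcal H\ne\{1\}$ and use Proposition 1. Put $S=\mathcal H-1$. For $k\in S$, the kernel $R^k$ agrees a.e. with
$$
L_k(x,\cdot)=N(A_kx+c_k,\Omega_k),
$$
where $L_0$ is the identity. For $k\ge1$, the distributions $R^k(x,\cdot)$ have densities. So $\Omega_k$ is invertible, and a.e. identities between these kernels are preserved by composition.

We first show that
$$
\ker A_l\subset\ker A_k\quad\text{for } l\le k \text{ in } S. \tag{A.3}
$$
This is trivial for $l=0$. For $l\ge1$ we have $L_k=L_lR^{k-l}$ a.e., and then everywhere, because both sides are continuous in $x$. The right side depends on $x$ only through $A_lx$, which gives (A.3).

Now let $k_1\ge k_2\ge k_3$ be in $S$, and let $X\sim R^{k_1-k_3}(x,\cdot)$. We have $R^{k_1-k_3}L_{k_3}=L_{k_1}$. By cancellation, for a.e. $x$, the vector $A_{k_3}X$ is Gaussian, with mean affine in $x$ and constant variance. By (A.3), $A_{k_2}=MA_{k_3}$ for some matrix $M$, so $A_{k_2}X$ has the same properties. Hence
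$$
R^{k_1+k_2-k_3}=R^{k_1-k_3}L_{k_2}
$$
is linear. ∎

### A.5 Proof of Proposition 5

**(i) Roots of an invertible linear kernel.**

**Lemma 3.** *Let $Q$ be a Markov kernel on $\mathbb R^d$ with transition densities and an invariant probability $\nu$. If, for some $k\ge1$, $Q^k$ is linear with an invertible matrix, then $Q$ is linear.*

**Proof:** Write $L=Q^k$, with $L(x,\cdot)=N(Ax+c,\Omega)$ and $\Omega$ positive definite. Invariance gives
$$
|\hat\nu(u)|\le\exp\Big(-\tfrac12\sum_{l<j}u'A^l\Omega A'^{\,l}u\Big)\quad\text{for all }j.
$$
Since $\hat\nu$ does not vanish near 0, the series converges. So the spectral radius of $A$ is less than one, and $\nu$ is a nondegenerate Gaussian distribution. After an affine change of variables, $\nu=N(0,Id)$, $c=0$ and $AA'+\Omega=Id$.

The operator $L$ maps $\exp(\lambda'x-|\lambda|^2/2)$ to the same function with $\lambda$ replaced by $A'\lambda$. It therefore preserves each space of Hermite polynomials of exact degree $j$. Its eigenvalues on that space are products of $j$ eigenvalues of $A$ [see Janson (1997), Chapter 4]. They are nonzero, and tend to zero uniformly as $j\to\infty$.

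Let $p$ be a polynomial, and let $\chi$ be the characteristic polynomial of $L$ on the polynomials of degree at most $\deg p$. Then $\chi(0)\ne0$ and $\chi(L)p=0$. The operator $Q$ is a contraction of $L^2(\nu)$ that commutes with $L$, so $\chi(L)Qp=0$. But $\chi(L)$ is invertible on the Hermite spaces of large degree. Hence $Qp$ is a polynomial.

If $p$ has degree one, Jensen's inequality gives
$$
\int e^{t|Qp|}\,d\nu\le\int e^{t|p|}\,d\nu<\infty\quad\text{for all }t>0.
$$
This forces $\deg Qp\le1$, because a polynomial of higher degree grows at least quadratically on some open cone. Let $(X_j)$ be the chain with kernel $Q$, started from $\nu$. Since it is centered, we obtain $\mathbb E(X_1|X_0)=BX_0$ for some matrix $B$. Moreover $B^k=A$, so $B$ is invertible.

Put $\xi=X_1-BX_0$. By the Markov property,
$$
B^{k-1}\xi=\mathbb E(X_k-AX_0\,|\,X_0,X_1),
$$
and $X_k-AX_0$ is $N(0,\Omega)$ given $X_0$. By Jensen's inequality, $\mathbb E(\exp|B^{k-1}\xi|\mid X_0)$ is bounded by a constant. The conditional moments of $\xi$ are thus bounded polynomials in $X_0$, hence constants. The exponential bound ensures that they determine the conditional distribution. So $\xi$ is independent of $X_0$. Since $X_1=BX_0+\xi$, cancellation shows that $\xi$ is Gaussian. ∎

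**(ii) Passing to a quotient.**

Keep the notation of A.4. The set $S=\{0=s_0<s_1<\cdots\}$ is infinite, because it is closed under addition. By (A.3), the subspaces $\ker A_{s_j}$ of $\mathbb R^d$ are nested. So there is $j\le d$ such that
$$
\ker A_{s_j}=\ker A_{s_{j+1}}.
$$
Put $s=s_j$ and $k=s_{j+1}-s_j$. Factor $A_s=J\pi$, with $\pi$ a surjective linear map and $J$ an injective one. We show that every integer $l\geq s$ belongs to $S$. If $A_s=0$, then $R^l=R^{l-s}L_s=L_s$, and there is nothing to prove. So assume $A_s\ne0$.

We have $RL_s=L_sR$ a.e. The left side at $x$ determines the distribution of $\pi X$ for $X\sim R(x,\cdot)$. The right side depends only on $\pi x$. So this distribution equals $Q(\pi x,\cdot)$ for a.e. $x$, for a kernel $Q$ with densities. A measurable version of $Q$ is obtained by averaging over the fibres of $\pi$ with a Gaussian weight.

By iteration, the image of $R^l(x,\cdot)$ under $\pi$ is $Q^l(\pi x,\cdot)$ for a.e. $x$. An invariant distribution of (2.2) has the form $\nu\otimes N(0,Id)$, where $\nu R=\nu$ and $\nu$ has a density. The image of $\nu$ under $\pi$ is then invariant for $Q$.

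Apply cancellation to $R^kL_s=L_{s+k}$. It shows that $Q^k$ is linear, with a square matrix $\bar A$ such that $J\bar A\pi=A_{s+k}$. Since $\ker A_{s+k}=\ker\pi$, the matrix $\bar A$ is invertible. By Lemma 3, $Q$ is linear. Since $L_s$ depends on its argument only through $\pi$, the kernel $R^l=R^{l-s}L_s$ is linear for every $l\ge s$.

**(iii) Counting.**

Only $s_0,\dots,s_{j-1}$ can precede a positive integer missing from $S$, and $j\le d$. If $d=n$, no integer is missing, by Corollary 1. Otherwise $d\le n-1$. ∎

### A.6 Proof of Proposition 6

A trigonometric polynomial is a finite linear combination of functions $e_v(x)=e^{\mathrm iv'x}$, with arbitrary real frequencies $v$.

**(i) From kernels to models.**

Suppose that a Markov kernel $K$ on $\mathbb R^d$ has density $\varphi(z-\Lambda a)\,q(a,z)$, where $\Lambda$ is a matrix and $q$ is a strictly positive trigonometric polynomial. Integrating out coordinates of $z$ gives densities of the same form. The successive conditional c.d.f.'s of $z_1,\dots,z_d$ are therefore real analytic in $(a,z)$, each with a positive derivative in its own argument.

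Invert this Rosenblatt (1952) transformation at $(\Phi(b_1),\dots,\Phi(b_d))$, and call the result $\kappa(a,b)$. It is real analytic by the implicit function theorem. For each $a$, the map $\kappa(a,\cdot)$ is a diffeomorphism that carries $N(0,Id)$ to $K(a,\cdot)$. In particular, $\kappa$ is nondegenerate.

We obtain a model (2.2) of dimension $2d$. By Proposition 1, its horizon $k+1$ is Gaussian if and only if $(KG)^k$ is linear. It remains to construct a suitable $K$.

**(ii) An algebra of operators.**

Use the variables $x=(x_0,\dots,x_F)$. Let $\mathcal T_j$ be the space of trigonometric polynomials in $x_0,\dots,x_j$. Let $\mathcal A$ be the complex linear span of the following operators on $\mathcal T_F$:
$$
U_{\alpha,\beta}f(x)=e^{\mathrm i\alpha'x}f(x+\mathrm i\beta),\qquad\alpha,\beta\in\mathbb R^{F+1}.
$$
This span is closed under composition.

For every real $t$, define $G^te_v=e^{-t|v|^2/2}e_v$. These operators are invertible on each $\mathcal T_j$. For $t>0$, $G^t$ is convolution with $N(0,t\,Id)$. Evaluating on $e_v$ gives the two identities
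$$
G^{-t}U_{\alpha,\beta}G^t=e^{t|\alpha|^2/2}\,U_{\alpha,\beta-t\alpha}, \tag{A.4}
$$
$$
U_{\alpha,\beta}Gf(x)=\int f(x+z)\,e^{\mathrm i\alpha'x+\mathrm i\beta'z+|\beta|^2/2}\,\varphi(z)\,dz. \tag{A.5}
$$
By (A.4), $\mathcal A$ is stable under conjugation by $G^t$. By (A.5), for $U\in\mathcal A$, the operator $UG$ is integration against a Gaussian density multiplied by a trigonometric polynomial, which is bounded. If $U$ maps real functions to real functions, this multiplier can be replaced by its real part.

**(iii) An operator of square zero.**

Define $J_j\in\mathcal A$, acting on the variable $x_j$, by
$$
J_jf=\frac{f(\dots,x_j+\mathrm i,\dots)-f(\dots,x_j-\mathrm i,\dots)}{2\mathrm i\sinh1}.
$$
It maps real functions to real functions. It sends $1$, $\sin x_j$ and $\cos x_j$ to $0$, $\cos x_j$ and $-\sin x_j$, respectively. For $j\ge1$, put
$$
E_j=1+J_j^2,\qquad H_j=-(\sin x_j)J_j-(\cos x_j)J_j^2 .
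$$
For $f,g\in\mathcal T_{j-1}$, these operators satisfy
$$
E_j(f+g\cos x_j)=f,\qquad H_j(f+g\cos x_j)=g .
$$
Define $V_0=1$ and, for $j=1,\dots,F$,
$$
V_j=\big[1+(\cos x_j)V_{j-1}\big]\,\big[V_{j-1}E_j-H_j\big].
$$
The operator $V_j$ belongs to $\mathcal A$ and involves only $x_1,\dots,x_j$. For $f\in\mathcal T_{j-1}$,
$$
V_jf=V_{j-1}f+(\cos x_j)V_{j-1}^2f. \tag{A.6}
$$
The factor $V_{j-1}E_j-H_j$ annihilates the right side of (A.6). Hence $V_j^2=0$ on $\mathcal T_{j-1}$.

Applying (A.6) with $j+1$ in place of $j$ now gives $V_{j+1}=V_j$ on $\mathcal T_{j-1}$. By induction, $V_F=V_j$ on $\mathcal T_{j-1}$.

Finally, put
$$
W=(\sin x_0)\,J_0\,V_F .
$$
The operator $(\sin x_0)J_0$ commutes with $V_F$, since they involve different variables. So $W$ maps real functions to real functions and has the following properties:

- (a) For $j\le F-1$, it agrees on $\mathcal T_j$ with an element of $\mathcal A$ that involves only $x_0,\dots,x_{j+1}$.
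- (b) $W^2=0$ on $\mathcal T_{F-1}$.
- (c) $W1=0$, and $Wf(0)=0$ for every $f$.
- (d) $W\sin x_0=\sin x_0\cos x_0\,(1+\cos x_1)$, which is not the zero function.

**(iv) The kernels between cells.**

Cell $j$ has state space $\mathbb R^{F-j+1}$ and test functions $\mathcal T_{F-j}$. For $j=1,\dots,F$ and $\eta>0$, define
$$
K_j=G^{-2j}\big[1+\eta(\omega_j-\omega_{j-1})W\big]G^{2j+1}.
$$
By (a), this operator maps $\mathcal T_{F-j}$ to $\mathcal T_{F-j+1}$. By (a), (A.4) and (A.5),
$$
K_jf(x)=\int f(\bar x+z)\,\big[1+\eta\,p_j(x,z)\big]\,\varphi(z)\,dz .
$$
Here $x$ is a state of cell $j-1$, $\bar x$ is $x$ without its last coordinate, and $p_j$ is a real trigonometric polynomial that does not depend on $\eta$.

Choose $\eta$ so that $|\eta p_j|\le1/2$ for all $j$. By (c), $K_j1=1$. So $K_j$ is a Markov kernel from cell $j-1$ to cell $j$, and so is $R_j=K_jG$.

Let $0\le j<l\le F$. In the product of successive kernels, the intermediate powers of $G$ cancel, and all terms of degree at least two in $W$ vanish by (b). Thus, on $\mathcal T_{F-l}$,
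$$
R_{j+1}\cdots R_l=G^{2(l-j)}+\eta\,(\omega_l-\omega_j)\,G^{-2j-2}\,W\,G^{2l+2}. \tag{A.7}
$$
This identity determines the characteristic functions of the product kernel.

If $\omega_j=\omega_l$, the product drops the last $l-j$ coordinates and adds $N(0,2(l-j)Id)$ noise. It is therefore linear.

If $\omega_j\ne\omega_l$, the product is not linear. Indeed, its density lies between $2^{-F}$ and $2^F$ times that of the linear kernel just described. Two Gaussian densities whose ratio is bounded away from zero and infinity are equal. Linearity would thus force the last term of (A.7) to vanish on $\mathcal T_{F-l}$. Applied to $\sin x_0$, an eigenfunction of every $G^t$, this contradicts (d).

We also need the distribution of cell $l$ when cell 0 is drawn from $N(0,2Id)$. By (A.7) and (c),
$$
(G^2R_1\cdots R_lf)(0)=(G^{2l+2}f)(0). \tag{A.8}
$$
So this distribution is $N(0,(2l+2)Id)$, whatever the word.

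**(v) The delay line.**

Let $a$ collect the states of cells $0,\dots,F$, so that $d=(F+1)(F+2)/2$. Let $K$ update the cells independently. Cell 0 is drawn from $N(0,Id)$, and cell $j\ge1$ is drawn from $K_j$ applied to the previous state of cell $j-1$. This kernel has the form required in (i).

After $k$ steps of $R=KG$ from a fixed state, the cells are independent. A cell $l<k$ has distribution $N(0,(2l+2)Id)$, by (A.8). A cell $l\ge k$ is obtained by applying $R_{l-k+1}\cdots R_l$ to the initial state of cell $l-k$.

By (iv), $R^k$ is linear if and only if $\omega_{l-k}=\omega_l$ for all $k\le l\le F$, that is, if and only if $k$ is a period.

For $k>F$, the distribution $R^k(a,\cdot)$ depends neither on $a$ nor on $k$. By (A.2), the model is stationary. ∎

### A.7 Proof of Lemma 2

We use a Euclidean descent, as is classical for periods of words [see Fine and Wilf (1965), Guibas and Odlyzko (1981)]. The induction is on $F$, for all $S$ at once. Let $e$ be the smallest positive element of $S$.

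If $F<e$, any word with $\omega_0\ne\omega_F$ works.

Otherwise $F>e$. The set $S'=\{s-e:s\in S,\ s\ge e\}$ is again an Arf numerical semigroup. It contains $e$, because $2e\in S$, and it does not contain $F-e$. By induction, there is a suitable word $\omega'_0\dots\omega'_{F-e}$ for $S'$. Define
$$
\omega_j=\omega'_j\quad(0\le j\le F-e),\qquad\omega_j=\omega'_{j-e}\quad(e\le j\le F),
$$
and set any remaining letter to 0. The two rules agree where both apply, because $e\in S'$.

Let $j<l$ with $l-j\in S$. Then $j\le F-e$, $l\ge e$ and $l-e-j\in S'$. So
$$
\omega_l=\omega'_{l-e}=\omega'_j=\omega_j .
$$
Finally, $\omega_F=\omega'_{F-e}\ne\omega'_0=\omega_0$. ∎

### A.8 Proof of Corollary 2

By Proposition 5, only horizon 1 can precede a non-Gaussian horizon, so no other set is possible. The set $\{1\}$ is attained by two independent copies of $y_t=\sin y_{t-1}+\varepsilon_t$. The case $H=2$ is attained by white noise.

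For $H=k+1\ge3$, we perturb an independent sequence by a kernel of finite rank, in the spirit of Rosenblatt and Slepian (1962). Let $\nu=N(0,2)$. In the span of $\sin z,\dots,\sin kz$, choose $g_1,\dots,g_k$ such that $\int g_l(z)\sin(jz)\,\nu(dz)$ equals 1 for $j=l$ and 0 otherwise. All these functions are odd. Put
$$
R(a,dz)=\Big[1+\eta\sum_{j=1}^{k-1}\sin(ja)\,g_{j+1}(z)\Big]\nu(dz).
$$
The signed measure $\sin(jz)\,\nu(dz)$ is the convolution of $e^{j^2}\sin(2jz)\,\varphi(z)\,dz$ with $N(0,1)$. So, for small $\eta>0$, we have $R=KG$ with $K$ a Markov kernel of the form required in A.6(i), with $d=1$.

By the choice of the $g_l$, for $l\ge1$,
$$
R^l(a,dz)=\Big[1+\eta^l\sum_{j=1}^{k-l}\sin(ja)\,g_{j+l}(z)\Big]\nu(dz).
$$
For $l\ge k$ this equals $\nu$, so $R^l$ is linear and the model is stationary. For $1\le l<k$ and small $\eta$, the bracket is bounded away from zero and infinity, and it is nonconstant in $z$ whenever $\sin a\ne0$. So $R^l$ is not linear. Hence $\mathcal H=\{1\}\cup\{k+1,k+2,\dots\}$. ∎
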